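# Cuts and spectra determine the noise threshold of aggregation sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In aggregation sampling, a few nodes record the values produced by repeated applications of a graph shift. We determine, to leading order, how many applications are needed to interpolate a bandlimited signal when white noise is added to the signal. The graph is any vertex expander, sparse or dense, or the two-dimensional periodic grid. The shift is symmetric, its spectrum has a regular limiting distribution, and its edge and diagonal weights carry independent perturbations of inverse-polynomial size. The band consists of a fixed fraction of the $N$ frequencies, those with the largest eigenvalues. For every set of at most $N^{1/40}$ sampling nodes, the threshold is $t_cN/m$ shifts. Here $m$ is the size of a smallest vertex cut separating the set from the bulk of the graph, and $t_c$ depends only on the limiting spectrum and the band. Above the threshold, the error is asymptotically that of observing every node. Below it, the error is exponentially large in $N/m$. We compute $t_c$ in closed form for Erdős–Rényi graphs, random regular graphs and the grid.

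## I. Introduction

Marques, Segarra, Leus and Ribeiro [1] showed that one node can recover a graph signal with $K$ active frequencies from $K$ successive aggregations, provided that the active eigenvalues are distinct and their eigenvectors do not vanish at the node. They extended the scheme to several nodes under the name space-shift sampling, and derived the error covariance under several noise models. Two design questions were left to numerical evaluation of that covariance. How many shifts are needed once noise is present? How much is gained by adding sampling nodes, or by choosing them well?

Later work answers related questions. Exact recovery from iterates of an operator is characterized in [2], and generic observability indices of networks are bounded through spanning forests in [3]. Both are statements about rank. Sufficient conditions for stability under observation noise are known for random sampling patterns [4], and frame bounds are studied in [5]. For a symmetric shift and few nodes, the sampling matrix is exponentially ill conditioned [6], [7]. This does not settle the case of noise in the signal, where only the range of that matrix matters.

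The closest results concern Krylov spaces. Kuijlaars [8] used the constrained equilibrium problem of [9], [10] to determine which eigenvalues are found from one starting vector, assuming that its spectral coefficients and the eigenvalue gaps are not too small. For several starting vectors, the bounds in [11]–[13] take a Gaussian starting block independent of the matrix. Sampling nodes supply no such randomness. They may be neighbors, or they may all lie behind one bottleneck.

This paper answers both design questions for expanders and the periodic grid, with slightly perturbed weights, a regular limiting spectrum, bands of linear size and at most $N^{1/40}$ sampling nodes. A set with cut number $m$ that records $L$ shifts has the same threshold as one node recording $mL$ shifts. The result holds for all such sets at once, so it also limits every algorithm that selects them. Its main ingredient is a formula for the volume of the sampling matrix: to leading exponential order, it is the $m$-th root of the largest Vandermonde determinant of $mL$ eigenvalues.

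Section II gives the model and the main theorem. Sections III and IV collect combinatorial and spectral tools. Section V proves the volume formula, and Section VI converts it into error bounds. Section VII computes examples, and Section VIII concludes.

**Notation:** $\mathbf E_{\mathcal M}$ collects the canonical vectors $\mathbf e_i$, $i\in\mathcal M$, and $\mathbf S_{\mathcal R}$ is a principal submatrix. The product of the singular values of a matrix is denoted by $\mathrm{vol}$. For a polynomial, $\|f\|_1$ is the sum of the moduli of its coefficients. For a node set $\mathcal A$, $\Gamma(\mathcal A)$ is the set of its neighbors outside $\mathcal A$, and $\partial\mathcal A$ is the set of nodes of $\mathcal A$ with a neighbor outside $\mathcal A$. Constants $C$ depend only on the parameter $A_0$ below and may change between lines. Throughout, $N$ is large.

## II. Space-shift sampling of noisy signals

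### A. Model

Let $\mathcal G$ be an undirected graph on a set $\mathcal N$ of $N$ nodes. A shift $\mathbf S$ is a real symmetric matrix supported on the edges and the diagonal. Its orthonormal eigenvectors are $\mathbf v_k$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Fix a cutoff $a$, let $K$ be the number of eigenvalues in $[a,\infty)$, and put $\mathbf V_K=[\mathbf v_1,\dots,\mathbf v_K]$.

The signal $\mathbf x$ lies in the range of $\mathbf V_K$. Each node $i$ of a set $\mathcal M$ records the $L$ shifts $[\mathbf S^l(\mathbf x+\mathbf n)]_i$, $0\le l<L$, where $\mathbf n$ is centered with covariance $\sigma^2\mathbf I$. This is the second noise model of [1]. Define

$$
\mathbf O_L(\mathbf S,\mathbf X)=[\mathbf X,\mathbf S\mathbf X,\dots,\mathbf S^{L-1}\mathbf X],\qquad \mathbf O_L(\mathcal M)=\mathbf O_L(\mathbf S,\mathbf E_{\mathcal M}).
$$

Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf O_L(\mathcal M)$. A vector annihilated by $\mathbf P$ is *invisible* to $\mathcal M$ for $L$ shifts. The samples are equivalent to $\mathbf P(\mathbf x+\mathbf n)$. Hence the best linear unbiased estimator has mean square error

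$$
e(\mathcal M,L)=\sigma^2\,\mathrm{trace}\big[(\mathbf V_K^T\mathbf P\mathbf V_K)^{-1}\big],\tag{1}
$$

taken to be infinite if the inverse does not exist. The smallest possible value is $K\sigma^2$, attained by observing every node.

Call $\mathcal G$ an $\eta$-*expander* if $|\Gamma(\mathcal A)|\ge\eta|\mathcal A|$ whenever $|\mathcal A|\le N/2$. Fix $A_0\ge2$ and consider a sequence of graphs and shifts with the following properties.

**(A1)** $\mathcal G$ is an $N^{-1/40}$-expander, or the $\sqrt N\times\sqrt N$ periodic grid.

**(A2)** $\mathbf S=\mathbf S_0+\mathbf W$, where $\mathbf S_0$ is a deterministic shift with entries of modulus at most $N^{A_0}$. The edge and diagonal entries of the shift $\mathbf W$ are independent, up to symmetry, and uniform on $[-\delta,\delta]$, with $N^{-A_0}\le\delta\le N^{-2}$.

**(A3)** The eigenvalues of $\mathbf S_0$ are at least $-A_0$. Their distribution function is uniformly within $o(1/\log N)$ of that of a fixed probability measure $\nu$ with compact support and a density in $L^3$. Moreover, $0<\nu([a,\infty))<1$.

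### B. The threshold

The *cut number* of a sampling set is

$$
m(\mathcal M)=\min\{|\partial\mathcal A|:\ \mathcal M\subset\mathcal A,\ |\mathcal A|\le N/2\}.\tag{2}
$$

For a measure $\mu$, write $U^\mu(x)=\int\log|x-y|\,d\mu(y)$. For $0<t<1$, exactly one measure $\mu_t$ maximizes $\int U^\mu d\mu$ among the measures $0\le\mu\le\nu$ of mass $t$. It is characterized by the existence of a constant $F_t$ such that [9], [10]

$$
U^{\mu_t}\ge F_t\ \text{ on }\operatorname{supp}\mu_t,\qquad U^{\mu_t}\le F_t\ \text{ on }\operatorname{supp}(\nu-\mu_t).\tag{3}
$$

Put $\mu_1=\nu$, and define the *critical density*

$$
t_c=\inf\{t\in(0,1]:\ \mu_t=\nu\text{ on }[a,\infty)\}.\tag{4}
$$

**Theorem 1.** *Assume (A1)–(A3), and fix $t>0$ with $t\ne t_c$. There is $c>0$ such that, for large $N$, the following holds with probability at least $1-1/N$. For every nonempty $\mathcal M$ with $|\mathcal M|\le N^{1/40}$ and every $L$, writing $m=m(\mathcal M)$:*

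*i) if $t>t_c$ and $mL\ge tN$, then $K\sigma^2\le e(\mathcal M,L)\le K\sigma^2(1+e^{-cN/m})$;*

*ii) if $t<t_c$ and $mL\le tN$, then $e(\mathcal M,L)\ge\sigma^2e^{cN/m}$.*

### C. Discussion

The sampling set enters only through its cut number. A cluster of $m$ adjacent nodes with cut number $m$ has the same threshold as the best $m$ nodes of the graph. A node together with its $d$ neighbors has cut number at most $d$, in agreement with the rank bound in [1, Sec. VI-A]. No delocalization of the eigenvectors is assumed.

For one node, Theorem 1 is essentially the theorem of [8] combined with Lemma 4 below. The contribution here is the law for several nodes.

**Remark 1.** Part i) assumes that $\mathbf S$ is known and that the aggregations are exact. Part ii) remains valid if independent observation noise is added or samples are discarded. The perturbation in (A2) cannot simply be dropped, since the unweighted grid has repeated eigenvalues that one node cannot separate. The exponent $1/40$ has not been optimized.

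## III. Cuts and backbones

Assume (A1) and put $\eta=N^{-1/40}$. A nonempty set $\mathcal I$ is *tight* if $m(\mathcal I)=|\mathcal I|\le N^{1/40}$. We first reduce the problem to tight sets. The matroid argument is the one used for tangles in [14].

**Lemma 1.** *Let $1\le|\mathcal M|\le N^{1/40}$, and let $\mathcal A$ attain $m=m(\mathcal M)$ in (2). Then $|\mathcal A|\le2N^{1/20}$, the set $\partial\mathcal A$ is tight, and $\mathcal M$ contains a tight set of size $m$.*

*Proof:* In an expander, $\Gamma(\mathcal A\setminus\partial\mathcal A)\subset\partial\mathcal A$ gives $|\mathcal A|\le m+m/\eta$. In the grid, the rows and columns that avoid $\partial\mathcal A$ form a connected set of more than $N/2$ nodes. This set lies outside $\mathcal A$, so $|\mathcal A|\le m^2$. In particular, the union of two such minimizers has at most $N/2$ nodes.

If $\mathcal A'$ attains $m(\partial\mathcal A)$, then $\partial(\mathcal A\cup\mathcal A')\subset\partial\mathcal A'$. Hence $|\partial\mathcal A'|\ge m$, and $\partial\mathcal A$ is tight.

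Finally, $|\partial\,\cdot\,|$ is submodular. Taking unions and intersections of minimizers shows that $m(\cdot)$ is submodular on the subsets of $\mathcal M$. It is also monotone and bounded by cardinality, so it is the rank function of a matroid. Any basis is tight. ∎

Put $r=\lceil N^{0.78}\rceil$. A *backbone* for a set $\mathcal I$ of $m$ nodes is a set $\mathcal H\supset\mathcal I$, together with a partition of $\mathcal N\setminus\mathcal H$ into connected *territories*, such that:

- $\mathcal H$ and every territory have at most $r$ nodes;
- for every territory, $m$ disjoint paths inside $\mathcal H$ lead from $\mathcal I$ to nodes adjacent to that territory.

Paths serving different territories may overlap. To construct backbones in expanders, we need Menger's theorem with a bound on length.

**Lemma 2.** *Let $\mathcal G$ be an $\eta$-expander, $\mathcal I$ a tight set of size $m$, and $|\mathcal B|\ge2m/\eta$. There are $m$ disjoint paths from $\mathcal I$ to $\mathcal B$ with at most $Cm^2\eta^{-1}\log N$ nodes in total.*

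*Proof:* Suppose that a set $\mathcal Z$ of fewer than $m$ nodes separates $\mathcal I$ from $\mathcal B$. By tightness, $\mathcal Z$ and the components of $\mathcal G-\mathcal Z$ that meet $\mathcal I$ cover more than $N/2$ nodes. By expansion, fewer than $m/\eta$ nodes remain, which contradicts the size of $\mathcal B$. So $m$ disjoint paths exist.

By integrality and duality for minimum-cost flows, their least total size equals $\max_{y\ge0}(mD-\sum_vy_v)$. Here $D$ is the least weight of an $\mathcal I$–$\mathcal B$ path when node $v$ has weight $1+y_v$. Fix $y$, and let $d(v)$ be the least weight of a path from $\mathcal I$ to $v$. For $0<u\le D$, put

$$
\mathcal A_u=\{v:d(v)<u\},\qquad \mathcal Z_u=(\mathcal I\cup\Gamma(\mathcal A_u))\setminus\mathcal A_u .
$$

The set $\mathcal Z_u$ separates $\mathcal I$ from $\mathcal B$, so $|\mathcal Z_u|\ge m$. It contains $v$ exactly when $d(v)-1-y_v<u\le d(v)$.

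Let $n(u)$ count the nodes of $\mathcal Z_u$ with $d(v)\ge u+1$. Then $\int n(u)\,du\le\sum_vy_v$, so $mD-\sum_vy_v$ is at most $m$ times the measure of $\{u:n(u)<m\}$. At such a level,

$$
|\mathcal A_{u+1}|-|\mathcal A_u|\ge|\mathcal Z_u|-m+1\ge\frac{|\mathcal Z_u|}m\ge\frac{\eta}{2m}\min(|\mathcal A_u|,N-|\mathcal A_u|),
$$

and the increase is at least one. At most $Cm\eta^{-1}\log N$ of these levels can be pairwise one apart, which bounds their measure. ∎

**Proposition 1.** *Under (A1), every tight set has a backbone.*

*Proof:* Let $\mathcal I$ be tight, of size $m$.

*Expanders.* Put $k=\lceil6/\eta\rceil+2$ and $n_0=\lceil\sqrt N\rceil$. Let $\ell\ge k+1$ be the bound in Lemma 2, with a large constant, and put $b=\lceil8\ell/\eta\rceil$.

We use the following splitting property. Suppose that, in a connected subgraph, every set $\mathcal A$ of at most $N/3$ nodes has at least $\eta|\mathcal A|/2$ outside neighbors. Deleting a set $\mathcal Z$ then leaves at most $6|\mathcal Z|/\eta+2$ components, as one sees by considering the smallest third of them. By [15], a connected graph in which deleting any $\mathcal Z$ leaves at most $(k-2)|\mathcal Z|+2$ components has a spanning tree of maximum degree at most $k$. Repeatedly cutting off minimal rooted subtrees with at least $p$ nodes partitions the subgraph into connected sets with sizes in $[p,kp]$.

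Split $\mathcal G$ with $p=b$, and call the parts that avoid $\mathcal I$ *seeds*. For each seed, take the paths of Lemma 2 and stop them just before they enter it. These paths meet at most $\ell$ other seeds. By Turán's bound, a fraction $1/(2\ell+1)$ of the seeds can be chosen so that none meets the paths of another. This exceeds $n_0$. Keep $n_0$ of them, and let $\mathcal H_0$ be the union of their paths. Then $|\mathcal H_0|\le n_0\ell$.

Let $\mathcal D\subset\mathcal N\setminus\mathcal H_0$ be a largest set with $|\mathcal D|\le N/2$ and $|\Gamma(\mathcal D)\setminus\mathcal H_0|\le\eta|\mathcal D|/2$. Expansion gives $|\mathcal D|\le2n_0\ell/\eta$. By maximality, $\mathcal G'=\mathcal G-\mathcal H_0-\mathcal D$ has the expansion required for splitting. It is connected, because a component of size between $N/3$ and $N/2$ would have too few neighbors in $\mathcal G$. Split $\mathcal G'$ with $p=n_0b$, obtaining at most $n_0/b$ *pieces*.

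For each piece in turn, take a shortest path from the unused seeds to the piece, avoiding $\mathcal H_0$ and all earlier cores. This path and its seed form a new *core*. We check inductively that the path has at most $\ell$ nodes, so that a core has at most $(k+1)b$ nodes. The forbidden set has at most $2n_0\ell\le\eta n_0b/4$ nodes. The unused seeds and the permitted part of the piece each have at least $n_0b/2$ nodes. Their neighborhoods outside the forbidden set therefore grow by a factor $1+\eta/2$ per step until they exceed $N/2$, and so they meet in time.

Every piece now meets a core. Delete the cores from each piece, and attach each remaining component to an adjacent core that meets this piece. The resulting connected sets are the territories. Each contains a seed and has at most

$$
(k+1)b(1+kn_0b)\le CN^{3/4}\log^2N\le r
$$

nodes. The remaining nodes lie in $\mathcal H_0\cup\mathcal D$ and form $\mathcal H$.

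*The grid.* Put into $\mathcal H$ every row and column within distance $m$ of a node of $\mathcal I$. Add $m$ consecutive columns starting at each multiple of $\lceil N^{1/4}\rceil$. The complement consists of rectangles with at most $2N^{3/4}$ nodes. Move those of height less than $m$ into $\mathcal H$, and take the others as territories. Then $|\mathcal H|\le CmN^{3/4}\le r$.

Delete fewer than $m$ nodes, and call a row or column *free* if it loses no node. Fewer than $m^2$ nodes lie on no free line, so tightness implies that some node of $\mathcal I$ is still joined to a free line. Stopped at the first free line, such a path stays within $m$ rows and $m$ columns of its start. Thus the path and that line lie in $\mathcal H$.

The free lines in $\mathcal H$ form a connected set. Each territory is flanked by $m$ columns of $\mathcal H$, one of which is free, and it meets a free row. Hence $\mathcal I$ is still joined inside $\mathcal H$ to a neighbor of the territory. Menger's theorem gives the paths. ∎

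## IV. Spectral estimates

Until the end of Section VI-A, we divide $\mathbf S$ by a fixed power of $N$ so that $\|\mathbf S\|\le1/4$. This leaves $\mathbf P$ unchanged. Let $Q\ge N$ be a parameter. An event is *likely* if it has probability at least $1-Q^{-5}$.

**Lemma 3.** *Let $f$ be a polynomial of degree at most $d\le N^4$ in some of the random entries of $\mathbf S$, with coefficients determined by the other entries. It is likely that $|f(\mathbf S)|\ge Q^{-Cd}\|f\|_1$.*

*Proof:* The Carbery–Wright inequality [16] gives $\Pr(|f|<\varepsilon^d\|f\|_{L^2})\le Cd\varepsilon$ for log-concave distributions. Expand $f$ in products of Legendre polynomials, orthonormal for the laws of the entries. There are at most $N^{Cd}$ such products, each with coefficient norm at most $N^{Cd}$. Hence $\|f\|_1\le N^{Cd}\|f\|_{L^2}$. ∎

The next lemma is a quantitative form of the two recovery conditions in [1, Prop. 1].

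**Lemma 4.** *i) It is likely that the eigenvalues of a given principal submatrix of $\mathbf S$ are $Q^{-C}$-separated.*

*ii) If every node is within distance $\ell\ge1$ of $\mathcal I$, it is likely that $\|\mathbf E_{\mathcal I}^T\mathbf v_k\|\ge Q^{-C\ell}$ for all $k$. The same holds for the principal submatrix of a connected induced subgraph, with distances measured there.*

*Proof:* Condition on the off-diagonal entries, and let $\varrho\le N^C$ bound the densities of the diagonal ones. By Minami's estimate [17], an interval $J$ contains two eigenvalues with probability at most $C(\varrho N|J|)^2$. Covering $[-1,1]$ by short overlapping intervals proves i).

For ii), fix $j\notin\mathcal I$ and a path $\gamma$ with at most $\ell$ edges from some $i\in\mathcal I$ to $j$. The function

$$
F(\lambda)=\frac{[\operatorname{adj}(\lambda\mathbf I-\mathbf S)]_{ij}}{[\operatorname{adj}(\lambda\mathbf I-\mathbf S)]_{jj}}
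$$

does not depend on $S_{jj}$. At a simple eigenvalue with $[\mathbf v_k]_j\ne0$, it equals $[\mathbf v_k]_i/[\mathbf v_k]_j$.

The numerator has degree at most $2\ell$ in the edge weights of $\gamma$. The coefficient of their product is $\pm D(\lambda)$, where $D(\lambda)=\det(\lambda\mathbf I-\mathbf S_{\mathcal N\setminus\gamma})$. Indeed, each term of the cofactor consists of an $i$–$j$ path and disjoint cycles, and if it uses every edge of $\gamma$ then its path is $\gamma$. By a Schur complement, the denominator has modulus at most $Q^{C\ell}|D(\lambda)|$, unless $\lambda$ is within $Q^{-C}$ of a zero of $D$.

Apply Lemma 3 for each $\lambda$, with a power of $Q$ in place of $Q$. The set $J=\{\lambda\in[-1,1]:|F(\lambda)|<Q^{-C\ell}\}$ then has expected length at most $Q^{-8}/\varrho$. Spectral averaging over $S_{jj}$ [18] gives

$$
\mathbb E\sum_k[\mathbf v_k]_j^2\,\mathbf 1\{\lambda_k\in J\}\le\varrho\,\mathbb E|J|\le Q^{-8}.
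$$

Every eigenvector has an entry with square at least $1/N$. Markov's inequality and a union bound over $j$ finish the proof. ∎

Now let $\{\lambda_j\}$ be any set of at most $N$ points in $[-1/4,1/4]$, separated by $\zeta=Q^{-C}$. For an index set $T$, define

$$
\Delta(T)=\prod_{\{j,k\}\subset T}|\lambda_j-\lambda_k|,\qquad \pi_T(k)=\prod_{j\in T\setminus\{k\}}|\lambda_k-\lambda_j|,\qquad \chi_T(x)=\prod_{j\in T}(x-\lambda_j).
$$

If $|T|=mL$, divide its points into $L$ consecutive groups of $m$. Let $z_n$ be the smallest point of the $n$-th group plus $\zeta/3$. We call $h(x)=\prod_n(x-z_n)$ the *thinned polynomial* of $T$, and write $\Delta(\mathbf z)=\prod_{n<n'}|z_n-z_{n'}|$.

**Lemma 5.** *For all $k$ and $n$,*

$$
|h(\lambda_k)|=\pi_T(k)^{1/m}Q^{O(1)},\qquad |h'(z_n)|=|\chi_T(z_n)|^{1/m}Q^{O(1)},\tag{5}
$$

*and*

$$
\Delta(\mathbf z)^{-m}\prod_{j\in T}|h(\lambda_j)|=\Delta(T)^{1/m}Q^{O(N)}.\tag{6}
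$$

*Proof:* The function $y\mapsto\log\max(|x-y|,\zeta/3)$ has supremum norm and total variation $O(\log Q)$ on $[-1,1]$. Integration by parts gives a *counting principle*: if the distribution functions of two measures differ by at most $b$, their integrals of this function differ by $O(b\log Q)$. Applying it to $\sum_n\delta_{z_n}$ and $m^{-1}\sum_{j\in T}\delta_{\lambda_j}$, with $b=1$, proves (5).

It follows that $\prod_n|\chi_T(z_n)|=\prod_{j\in T}|h(\lambda_j)|=\Delta(T)^{2/m}Q^{O(N)}$. Since $\Delta(\mathbf z)^2=\prod_n|h'(z_n)|$, we get $\Delta(\mathbf z)^m=\Delta(T)^{1/m}Q^{O(N)}$, and (6) follows. ∎

The thinned polynomial provides a better basis for the sampling matrix. Put $\mathbf g_j=\mathbf X^T\mathbf v_j$. In the eigenbasis, $\mathbf O_L(\mathbf S,\mathbf X)$ maps an $\mathbb R^m$-valued polynomial $\mathbf p$ of degree less than $L$ to $(\mathbf g_j^T\mathbf p(\lambda_j))_j$. The substitution $\mathbf p=h\sum_n\mathbf c_n/(x-z_n)$ has determinant $\pm\Delta(\mathbf z)^m$. So the maximal minor with row set $T'$ is

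$$
D(T')=\pm\,\Delta(\mathbf z)^{-m}\prod_{j\in T'}h(\lambda_j)\ \det\Big[\frac{\mathbf g_j^T}{\lambda_j-z_n}\Big]_{j\in T',\,n\le L}.\tag{7}
$$

When $\|\mathbf g_j\|\le1$, Hadamard's inequality and Lemma 5 give

$$
|D(T')|\le Q^{CN}\bigg[\Delta(T)\,\frac{\prod_{j\in T'}\pi_T(j)}{\prod_{j\in T}\pi_T(j)}\bigg]^{1/m}.\tag{8}
$$

## V. Volume of the sampling matrix

Let $\Delta_M$ be the maximum of $\Delta(T)$ over sets of $M$ eigenvalues of $\mathbf S$. By (8) with $T'=T$, the volume of the sampling matrix is at most $Q^{CN}\Delta_{mL}^{1/m}$. We show that every tight set nearly attains this bound.

**Theorem 2.** *Assume (A1) and (A2). With probability at least $1-CN^{-3}$, for every tight set $\mathcal I$, of size $m$, and every $L$ with $mL\le N-N^{0.95}$,*

$$
\Big|\log\mathrm{vol}\,\mathbf O_L(\mathcal I)-\frac1m\log\Delta_{mL}\Big|\le CN^{1.94}\log N.\tag{9}
$$

The normalization of $\mathbf S$ changes the left side by only $O(N\log N)$.

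Applying Lemma 3 to all weights at once would lose as much as the main term in (9). We instead apply it to two polynomials of much lower degree. The first involves many weights but few shifts. The second involves all shifts but only the weights that touch the backbone.

Fix $\mathcal I$ and a backbone $\mathcal H$. Put

$$
\mathcal H^\circ=\mathcal H\setminus\mathcal I,\qquad\mathcal R=\mathcal N\setminus\mathcal H,\qquad Q=N^m,\qquad s=\lceil m\sqrt{Nr}\rceil .
$$

Note that $s\ge mr$ and $ms\le CN^{0.94}$.

### A. Probing the territories

For a symmetric matrix $\mathbf B$ supported on the edges and diagonal of the subgraph induced by $\mathcal H$, define the $|\mathcal H|\times m$ matrix

$$
\boldsymbol\Psi=\begin{bmatrix}\mathbf I_m\\-\mathbf B_{\mathcal H^\circ}^{-1}\mathbf B_{\mathcal H^\circ,\mathcal I}\end{bmatrix}.
$$

We choose $\mathbf B$ so that $\mathbf B_{\mathcal H^\circ}$ is invertible and, for every territory, the rows of $\boldsymbol\Psi$ at the ends of its $m$ paths are linearly independent. This uses the link between disjoint paths and harmonic embeddings in [19].

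For one territory, take the Laplacian of its paths, completed by the identity on the other nodes. The relevant rows then form a permutation matrix. Thus all the conditions together amount to the nonvanishing of a nonzero polynomial of degree at most $N^3$. We may therefore take $\mathbf B$ with integer entries in $[0,N^3]$. The entries of $\boldsymbol\Psi$ and their common denominator $\det\mathbf B_{\mathcal H^\circ}$ have modulus at most $N^{Cr}$.

Each path of each territory defines a *probe* $\alpha$. Let $i_\alpha$ be a node of the territory adjacent to the end of the path, and let $\boldsymbol\psi_\alpha^T$ be the row of $\boldsymbol\Psi$ at that end. Define a square linear map on matrices $\mathbf Y\in\mathbb R^{\mathcal R\times m}$ by

$$
(\mathbf G\mathbf Y)_{\alpha,l}=\mathbf e_{i_\alpha}^T\mathbf S_{\mathcal R}^l\mathbf Y\boldsymbol\psi_\alpha,
$$

where $l\ge0$ is less than the size of the territory of $\alpha$.

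**Lemma 6.** *Let $\kappa=Q^{C_1s/m}$, with $C_1$ a large constant. It is likely that at most $s$ singular values of $\mathbf G$ are smaller than $1/\kappa$.*

*Proof:* The determinant of $\mathbf G$ is a polynomial of degree at most $Nmr$ in the entries of $\mathbf S_{\mathcal R}$. To see that it is nonzero, set the weights between territories to zero. By Lemma 4, each territory has weights with simple spectrum and with no eigenvector vanishing at a node $i_\alpha$. Then $\mathbf G\mathbf Y=\mathbf 0$ forces $\mathbf Y\boldsymbol\psi_\alpha$ to vanish on the territory of $\alpha$. Independence of the directions gives $\mathbf Y=\mathbf 0$.

After clearing denominators the polynomial has integer coefficients. By Lemma 3, it is likely that $|\det\mathbf G|\ge Q^{-CNmr}$. On the other hand, $\mathbf G$ has order at most $Nm$ and norm at most $Q^{Cr}$. If $s$ singular values were below $1/\kappa$, then $|\det\mathbf G|\le\kappa^{-s}Q^{CNmr}$. Since $\kappa^s\ge Q^{C_1Nmr}$, this is impossible for large $C_1$. ∎

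### B. Combining the probes

Given gains $b_\alpha\in[0,1]$, merge the probes into $m$ columns,

$$
\mathbf X(\mathbf b)=\sum_\alpha b_\alpha\mathbf e_{i_\alpha}\boldsymbol\psi_\alpha^T\in\mathbb R^{\mathcal R\times m}.
$$

The next lemma is deterministic. It trades many probes and few shifts for $m$ columns and many shifts.

**Lemma 7.** *Suppose that $\mathbf S_{\mathcal R}$ satisfies the conclusions of Lemmas 4 i) and 6. Let $T$ index $mL_1$ eigenvalues of $\mathbf S_{\mathcal R}$, and let $L_2=L_1-2s\ge1$. There are gains such that*

$$
\mathrm{vol}\,\mathbf O_{L_2}(\mathbf S_{\mathcal R},\mathbf X(\mathbf b))\ge\Delta(T)^{1/m}Q^{-CNs}.
$$

*Proof:* Let $(\theta_j,\mathbf u_j)$ be the eigenpairs of $\mathbf S_{\mathcal R}$, put $\mathbf g_j=\mathbf X(\mathbf b)^T\mathbf u_j$, and let $h$ be the thinned polynomial of $T$. Let $\mathcal W$ be the space of $\mathbb R^m$-valued functions

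$$
\mathbf w(x)=\sum_{n\le L_1}\frac{\mathbf c_n}{x-z_n}+\sum_{l<r}\mathbf c_l'x^l,
$$

with the Euclidean norm of the coefficients. Let $\mathcal W_0$ be the subspace with no polynomial part. Define $\mathbf C\mathbf w=(\mathbf g_j^T\mathbf w(\theta_j))_{j\in T}$, and put

$$
\tau=\kappa^{-4m},\qquad \|\mathbf w\|_\tau=\|\mathbf C\mathbf w\|+\tau\|\mathbf w\|.
$$

The constants in Steps 1–3 do not depend on $C_1$. We may thus assume that $\kappa$ exceeds every factor $Q^{Cr}$ appearing there.

*Step 1: choice of gains.* Let $\boldsymbol\Pi(\mathbf b)$ project onto the range of $\mathbf F=\begin{bmatrix}\mathbf C\\\tau\mathbf I\end{bmatrix}$. As a function of one gain, each entry of $\boldsymbol\Pi$ is rational of degree $O(N)$ and bounded by one. Its total variation is therefore $O(N)$. Averaging over the cube gives gains with $\|\partial_\alpha\boldsymbol\Pi\|\le N^C$ for all $\alpha$, where $\partial_\alpha=\partial/\partial b_\alpha$. Fix these gains.

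Let $\mathcal Y\subset\mathbb R^T$ be spanned by the left singular vectors of $\mathbf C$ with singular value below $\tau$. For a unit $\mathbf y\in\mathcal Y$, the vector $(\mathbf y,-\mathbf C^T\mathbf y/\tau)$ has norm at most $2$ and is orthogonal to the range of $\mathbf F$. Pairing it with the derivative of $\boldsymbol\Pi\mathbf F=\mathbf F$ gives

$$
|\mathbf y^T(\partial_\alpha\mathbf C)\mathbf w|\le N^C\|\mathbf w\|_\tau\qquad(\mathbf w\in\mathcal W).\tag{10}
$$

*Step 2: peaked functions.* Let $\mathbf C_{-k}$ be $\mathbf C$ without row $k$. We claim that, for each $k\in T$, some $\mathbf w_k\in\mathcal W_0$ satisfies

$$
\|\mathbf C_{-k}\mathbf w_k\|^2+\tau^2\|\mathbf w_k\|^2\le1,\qquad\|\mathbf w_k(\theta_k)\|\ge\kappa^3.\tag{11}
$$

Otherwise, evaluation at $\theta_k$ factors through $(\mathbf C_{-k}\mathbf w,\tau\mathbf w)$ with norm at most $\kappa^3$. That is, on $\mathcal W_0$,

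$$
\mathbf w(\theta_k)=\sum_{j\in T\setminus\{k\}}\mathbf a_j\mathbf g_j^T\mathbf w(\theta_j)+\tau\sum_n\boldsymbol\Theta_n\mathbf c_n,\qquad\|\mathbf a_j\|,\|\boldsymbol\Theta_n\|\le\kappa^3 .
$$

Consider the $m\times m$ matrix

$$
\mathbf R(z)=\mathbf I-(\theta_k-z)\sum_{j\in T\setminus\{k\}}\frac{\mathbf a_j\mathbf g_j^T}{\theta_j-z}.
$$

Taking $\mathbf w=\mathbf c/(x-z_n)$ shows that $\|\mathbf R(z_n)\|\le\tau\kappa^3$. Bounding the derivative then gives $\|\mathbf R(z)\|\le\tau\kappa^3Q^{Cr}$ on the circles $|z-z_n|=\tau$.

The residues of $\mathbf R$ have rank at most one, so $\det\mathbf R$ has at most simple poles. Consequently,

$$
\Phi(z)=\det\mathbf R(z)\,\frac{\chi_{T\setminus\{k\}}(z)}{h(z)^m}
$$

has poles only at the $z_n$ and is $O(1/z)$ at infinity. By (5), the fraction is at most $\tau^{-m}Q^{Cm}$ on the circles, and $|\Phi(\theta_k)|\ge Q^{-Cm}$. Cauchy's formula for $\Phi(\theta_k)$, taken over these circles of length $2\pi\tau$, yields

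$$
1\le\tau(\kappa^3Q^{Cr})^m=(Q^{Cr}/\kappa)^m .
$$

This contradiction proves (11).

*Step 3: few singular values are small.* Let $T_1=\{k\in T:|\mathbf g_k^T\mathbf w_k(\theta_k)|\ge\kappa\}$, and let $\mathbf y\in\mathcal Y$ be a unit vector. Since $|\mathbf y^T\mathbf C\mathbf w_k|\le\tau\|\mathbf w_k\|\le1$, we have $|y_k|\le2/\kappa$ for $k\in T_1$. Hence the restriction of $\mathbf y$ to $T\setminus T_1$ has norm at least $1/2$.

For $k\in T\setminus T_1$ we have $\|\mathbf w_k\|_\tau\le3\kappa$. Combine these functions with independent coefficients uniform on $[-1,1]$. With positive probability, the result $\mathbf w$ satisfies

$$
\|\mathbf w\|_\tau\le3N\kappa,\qquad\|\mathbf w(\theta_k)\|\ge\kappa^3/(2N)\quad(k\in T\setminus T_1).
$$

Fix such a $\mathbf w$, and associate with $\mathbf y$ the matrix $\mathbf Y=\sum_{k\in T}y_k\mathbf u_k\mathbf w(\theta_k)^T$. It depends linearly on $\mathbf y$, and $\|\mathbf Y\|_F\ge\kappa^3/(4N)$. Its probe outputs are derivatives with respect to the gains:

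$$
(\mathbf G\mathbf Y)_{\alpha,l}=\sum_{k\in T}y_k[\mathbf u_k]_{i_\alpha}\theta_k^l\,\boldsymbol\psi_\alpha^T\mathbf w(\theta_k)=\mathbf y^T(\partial_\alpha\mathbf C)(x^l\mathbf w).
$$

For $l<r$, we have $x^l\mathbf w\in\mathcal W$ and $\|x^l\mathbf w\|_\tau\le N^C\|\mathbf w\|_\tau$. By (10),

$$
\|\mathbf G\mathbf Y\|\le N^C\kappa<\|\mathbf Y\|_F/\kappa .
$$

Lemma 6 now gives $\dim\mathcal Y\le s$. Since $\dim\mathcal W=|T|+mr$, the inequality $\|\mathbf C\mathbf w\|\ge\tau\|\mathbf w\|$ holds on a subspace $\mathcal U\subset\mathcal W$ of codimension at most $2s$.

*Step 4: the volume.* Let $\mathbf p$ be a vector polynomial of degree less than $L_2$. Some nonzero scalar polynomial $f$ of degree at most $2s$ has $f\mathbf p/h\in\mathcal U$. Multiplicativity of the Mahler measure gives $\|f\mathbf p\|_1\ge2^{-L_1}\|f\|_1\|\mathbf p\|_1$. Also $|f(\theta_j)|\le\|f\|_1$, while division by $h$ and passage between monomials and partial fractions cost at most $Q^{CN}$. Therefore

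$$
\|(\mathbf g_j^T\mathbf p(\theta_j))_{j\in T}\|\ge\tau Q^{-CN}\|\mathbf p\|_1 .\tag{12}
$$

Let $h_2=\prod_{n\le L_2}(x-z_n)$, and let $\mathbf C_2$ be the restriction of $\mathbf C$ to the functions $\mathbf p/h_2$. By Step 3, at most $2s$ of its singular values are below $\tau$. By (12), none is below $\tau Q^{-CN}$. Hence

$$
\mathrm{vol}\,\mathbf C_2\ge\tau^NQ^{-CNs}\ge Q^{-C'Ns}.
$$

Apply (7), with $h_2$ in place of $h$, to a largest minor of $\mathbf C_2$. All distances involved are at most one, so $|h(\theta_j)|\le|h_2(\theta_j)|\le1$. Removing $2s$ zeros changes $\Delta(\mathbf z)^m$ by at most $Q^{CNs}$. The claim now follows from (6). ∎

### C. Returning to the sampling nodes

*Proof of Theorem 2:* The upper bound was noted above, and the lower bound is trivial for $L=1$. Let $L\ge2$. Write $\mathbf S'=\mathbf S_{\mathcal N\setminus\mathcal I}$ and $\mathbf X'=\mathbf S_{\mathcal N\setminus\mathcal I,\mathcal I}$. Subtracting earlier block columns from later ones gives

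$$
\mathrm{vol}\,\mathbf O_L(\mathcal I)=\mathrm{vol}\,\mathbf O_{L-1}(\mathbf S',\mathbf X').
$$

Let $\mathbf A$ be the matrix of the following linear system in $\mathbf x_0,\dots,\mathbf x_{L-1}\in\mathbb R^{\mathcal N\setminus\mathcal I}$:

$$
\mathbf S'\mathbf x_l-\mathbf x_{l+1}=\mathbf 0,\qquad\mathbf X'^T\mathbf x_l=\mathbf 0,\qquad0\le l\le L-2 .\tag{13}
$$

Its rows and columns are labeled by a node and a time. The solutions of the first group of equations form the range of $\mathbf J=[\mathbf I,\mathbf S',\dots,\mathbf S'^{L-1}]^T$, and $\mathbf I\preceq\mathbf J^T\mathbf J\preceq2\mathbf I$. The rows of that group have volume $\det(\mathbf J^T\mathbf J)^{1/2}$. On their kernel, the second group acts as $\mathbf O_{L-1}(\mathbf S',\mathbf X')^T(\mathbf J^T\mathbf J)^{-1/2}$. Thus

$$
\mathrm{vol}\,\mathbf A\le2^N\,\mathrm{vol}\,\mathbf O_L(\mathcal I).\tag{14}
$$

Regard each maximal minor $f$ of $\mathbf A$ as a polynomial in the entries of $\mathbf S$ that have an index in $\mathcal H$. Its coefficients depend only on $\mathbf S_{\mathcal R}$. Its degree is at most $2rL$, because the variables occur only in rows or columns labeled by $\mathcal H$. By Lemma 3, it is likely that

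$$
\mathrm{vol}\,\mathbf A\ge Q^{-CrL}\max_f\|f\|_1 .\tag{15}
$$

It remains to find one large coefficient.

Take the indices of a set attaining $\Delta_{mL}$. Discard those exceeding $|\mathcal R|$, and enlarge the rest to a set $T$ of $m(L-1+2s)$ eigenvalue indices of $\mathbf S_{\mathcal R}$. By interlacing, the counting functions of the two sets of eigenvalues differ by $O(ms)$. The counting principle gives $\Delta(T)\ge\Delta_{mL}Q^{-CNms}$. By Lemma 7 and Cauchy–Binet, there are gains $\mathbf b$ and a set $\mathcal J\subset\mathcal R$ of $m(L-1)$ nodes such that the minor $D$ of $\mathbf O_{L-1}(\mathbf S_{\mathcal R},\mathbf X(\mathbf b))$ with rows $\mathcal J$ satisfies

$$
|D|\ge\Delta_{mL}^{1/m}Q^{-CNs}.\tag{16}
$$

Let $f$ be the minor of $\mathbf A$ with the following columns: $\mathcal J$ at time $0$, $\mathcal R$ at times $1,\dots,L-1$, and $\mathcal H^\circ$ at times $0,\dots,L-2$. Substitute $\mathbf S_{\mathcal H}=\xi\mathbf B$. Give the edge of probe $\alpha$ weight $b_\alpha$, and give all other edges between $\mathcal H$ and $\mathcal R$ weight zero. Divide the columns labeled by $\mathcal H^\circ$ by $\xi$, and let $\xi\to\infty$. The system (13) becomes

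$$
\mathbf S_{\mathcal R}\mathbf x_l^{\mathcal R}-\mathbf x_{l+1}^{\mathcal R}=\mathbf 0,\qquad
\mathbf B_{\mathcal H,\mathcal H^\circ}\mathbf x_l^{\mathcal H^\circ}+\mathbf S_{\mathcal H,\mathcal R}\mathbf x_l^{\mathcal R}=\mathbf 0 .
$$

Eliminating all unknowns except $\mathbf x_0^{\mathcal R}$ leaves $\mathbf X(\mathbf b)^T\mathbf S_{\mathcal R}^l\mathbf x_0^{\mathcal R}=\mathbf 0$, because $\boldsymbol\Psi^T\mathbf S_{\mathcal H,\mathcal R}=\mathbf X(\mathbf b)^T$. So, after the substitution, the coefficient of $\xi^{|\mathcal H^\circ|(L-1)}$ in $f$ is

$$
\pm(\det\mathbf B_{\mathcal H^\circ})^{L-1}D .
$$

The determinant is a nonzero integer, and the entries of $\mathbf B$ and $\mathbf b$ are at most $N^3$. Hence $\|f\|_1\ge N^{-CrL}|D|$.

Combining this with (14)–(16) proves the lower bound, since $Ns\log Q\le CN^{1.94}\log N$. For each $\mathcal I$ and $L$ we used a bounded number of likely events. The total failure probability is at most $C\sum_{m\ge1}N^{m+1}N^{-5m}\le CN^{-3}$. ∎

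## VI. Interpolation error

From now on we work on the event where Theorem 2 holds, the eigenvalues of $\mathbf S$ are $N^{-C}$-separated, and

$$
\|\mathbf E_{\mathcal I}^T\mathbf v_k\|\ge N^{-Cmr}\tag{17}
$$

for all $k$ and all tight $\mathcal I$, with $m=|\mathcal I|$. A backbone places every node within distance $3r$ of $\mathcal I$. So Lemma 4 and a union bound show that this event has probability at least $1-1/N$. The rest of the proof is deterministic.

### A. Frequencies that cannot be hidden

Fix a tight $\mathcal I$ and $M=mL\le N-N^{0.95}$. Let $T$ attain $\Delta_M$, and define

$$
\pi_*=\min_{j\in T}\pi_T(j),\qquad \omega_k=\max\{1,(\pi_T(k)/\pi_*)^{1/m}\}.
$$

Exchanging one point of $T$ cannot increase $\Delta(T)$. Hence $\pi_T(k)\le\pi_*$ and $\omega_k=1$ for $k\notin T$.

**Proposition 2.** *Let $q=\lceil N^{0.97}\rceil$. If a unit vector $\mathbf y$ is invisible to $\mathcal I$ for $L+q$ shifts, then $|\mathbf v_k^T\mathbf y|\le N^{Cq}/\omega_k$ for every $k$.*

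*Proof:* Work in the eigenbasis, and let $\mathbf Z$ be an orthonormal basis of the vectors invisible for $L$ shifts. The maximal minor of $\mathbf Z$ on the complement of $T'$ has modulus $|D(T')|/\mathrm{vol}\,\mathbf O_L(\mathcal I)$. By (8) with $Q=N$ and by (9), this is at most $N^{Cq^2}\prod_{k\notin T'}\omega_k^{-1}$. Therefore

$$
\mathrm{vol}(\operatorname{diag}(\boldsymbol\omega)\mathbf Z)\le N^{Cq^2}.
$$

All singular values of this matrix are at least one, so at most $q$ exceed $N^{Cq}$.

For $\deg f\le q$, the vector $f(\mathbf S)\mathbf y$ is invisible for $L$ shifts. Choose $f\ne0$ so that this vector is orthogonal to the exceptional singular directions, and normalize it as $f(x)=\prod_n(x-\xi_n)/(1+|\xi_n|)$. Then $|f|\le1$ on the spectrum, and $|f(\lambda_j)|\ge N^{-Cq}$ outside a set $J$ of at most $q$ indices. It follows that $\omega_j|y_j|\le N^{Cq}$ for $j\notin J$.

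The claim is trivial outside $T$, so let $k\in J\cap T$. Let $h$ be the thinned polynomial of $T$. The polynomial $h\chi_{J\setminus\{k\}}$ has degree less than $L+q$, so

$$
\sum_jy_j\,h(\lambda_j)\chi_{J\setminus\{k\}}(\lambda_j)\,\mathbf E_{\mathcal I}^T\mathbf v_j=\mathbf 0 .
$$

Only $k$ and the indices outside $J$ contribute. Isolating the term $k$ and using (5) and (17) proves the claim, since $mr\le q$. ∎

### B. Passage to the limiting spectrum

We return to the original scale of $\mathbf S$, which changes $\omega_k$ by at most $N^C$. Since $\|\mathbf W\|\le1/N$, the distribution condition in (A3) also holds for $\mathbf S$. The next two lemmas are versions of standard arguments for the constrained problem [8]–[10].

**Lemma 8.** *Fix $0<t<1$. Suppose that $|T|=tN+O(N^{1/40})$ and $\log\Delta(T)\ge\log\Delta_{|T|}-o(N^2)$. Then $N^{-1}\sum_{j\in T}\delta_{\lambda_j}\to\mu_t$ weakly and, uniformly in $k$,*

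$$
N^{-1}\log\pi_T(k)=U^{\mu_t}(\lambda_k)+o(1).
$$

*Proof:* Divide $\nu$ into $N$ consecutive parts of mass $1/N$, ordered like the eigenvalues. Let $\mu^T$ be the sum of the parts indexed by $T$. Its distribution function is within $o(1/\log N)$ of that of $N^{-1}\sum_{j\in T}\delta_{\lambda_j}$. Truncating the logarithm at distance $N^{-C}$ changes its potential by $o(1)$. The counting principle thus gives, uniformly over all $T$ and $k$,

$$
N^{-1}\log\pi_T(k)=U^{\mu^T}(\lambda_k)+o(1),\qquad 2N^{-2}\log\Delta(T)=\int U^{\mu^T}d\mu^T+o(1).
$$

The measures $\mu\le\nu$ form a weakly compact set. By Hölder's inequality, their potentials are uniformly Hölder continuous with exponent $2/3$. On this set, weak convergence therefore implies convergence of $\int U^\mu d\mu$ and locally uniform convergence of $U^\mu$.

Every $\mu\le\nu$ of mass $t$ is a limit of measures $\mu^{T'}$ with $|T'|=|T|$. Near-maximality of $T$ and uniqueness of $\mu_t$ then force $\mu^T\to\mu_t$. For large $|x|\le N^C$, the two potentials differ by $O(1/|x|)+o(1)$, because the masses differ by $o(1/\log N)$. This gives uniformity in $k$. ∎

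Put $\varphi_t=U^{\mu_t}-F_t$. By (3) and the minimum principle, $\varphi_t$ is nonnegative on $\mathbb C$ and positive off $\operatorname{supp}\mu_t$. It vanishes on $\operatorname{supp}(\nu-\mu_t)$, and hence at some point of $\operatorname{supp}\mu_t$.

**Lemma 9.** *If $t_c<t<1$, then $\inf_{x\ge a}\varphi_t(x)>0$.*

*Proof:* Choose $t_0<t$ such that $\nu'=\nu-\mu_{t_0}$ is supported in an interval $[a_0,a]$. Solve the constrained problem for $\nu'$ with mass $t-t_0$, obtaining $\tilde\mu$ and $\tilde\varphi$. The function $\varphi_{t_0}+\tilde\varphi$ is nonnegative and vanishes on $\operatorname{supp}(\nu'-\tilde\mu)$. By (3), $\mu_t=\mu_{t_0}+\tilde\mu$ and $\varphi_t=\varphi_{t_0}+\tilde\varphi$.

By the minimum principle, $\tilde\varphi$ is at least $t-t_0$ times the Green function of $\mathbb C\setminus[a_0,a]$ with pole at infinity. So $\tilde\varphi$ is positive on $(a,\infty)$, tends to infinity, and satisfies $\tilde\varphi(a+\varepsilon)\ge c\sqrt\varepsilon$ for small $\varepsilon$. Hölder continuity with exponent $2/3$ then excludes $\tilde\varphi(a)=0$. ∎

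### C. Proof of Theorem 1

*Part i).* By Lemma 1, $\mathcal M$ contains a tight set $\mathcal I$ of size $m$. Discarding nodes cannot decrease the error, so it suffices to treat $\mathcal I$. Note that $q\log N=o(N/m)$.

Suppose first that $t_c<1$. Choose $t'\in(t_c,\min(t,1))$ and put $L'=\lfloor t'N/m\rfloor$, so that $L'+q\le L$. Apply Lemma 8 to a set $T$ attaining $\Delta_{mL'}$. This set has eigenvalues converging to a zero of $\varphi_{t'}$, so $\log\pi_*\le N(F_{t'}+o(1))$. By Lemma 9, $\omega_k\ge e^{cN/m}$ for all $k\le K$.

Proposition 2 now gives $\|(\mathbf I-\mathbf P)\mathbf V_K\|\le e^{-cN/m}$, with a smaller $c$. The claim follows from (1).

If $t_c=1$, Theorem 2 shows that the sampling matrix has rank at least $N-2N^{0.95}$ after at most $N/m$ shifts. Each further shift increases the rank until the range is invariant under $\mathbf S$. By (17) and the simplicity of the spectrum, an invariant range is all of $\mathbb R^N$. Since $t>1$ and $N^{0.95}=o(N/m)$, we obtain $\mathbf P=\mathbf I$.

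*Part ii).* Let $\mathcal A$ attain (2), and put $\mathcal I=\partial\mathcal A$, which is tight. The shift maps vectors supported in $\mathcal A\setminus\mathcal I$ to vectors supported in $\mathcal A$. By induction, for every $L'$,

$$
\operatorname{range}\mathbf O_{L'}(\mathcal M)\subset\operatorname{range}\mathbf E_{\mathcal A}+\operatorname{range}\mathbf O_{L'}(\mathcal I).\tag{18}
$$

Choose $t'\in(t,t_c)$ and put $L'=\lfloor t'N/m\rfloor$. Let $T$ index a largest maximal minor of $\mathbf O_{L'}(\mathcal I)$ in the eigenbasis. By Cauchy–Binet, (8) and (9),

$$
\log\Delta(T)\ge\log\Delta_{mL'}-CmN^{1.94}\log N ,
$$

so Lemma 8 applies. Since $t'<t_c$, the measure $\nu-\mu_{t'}$ charges $[a',\infty)$ for some $a'>a$. Hence at least $cN$ indices $k\notin T$ have $\lambda_k\ge a'$.

For each such $k$, Cramer's rule gives a vector invisible to $\mathcal I$ for $L'$ shifts. Its frequency coefficients are $1$ at $k$, at most $1$ in modulus on $T$, and zero elsewhere. Since $|\mathcal A|=o(N)$, some combination $\mathbf y$ of these vectors, with a unit coefficient vector, vanishes on $\mathcal A$. By (18), $\mathbf y$ is invisible to $\mathcal M$ for $L'$ shifts. Moreover, $\|\mathbf y\|\le N$, and its component on the eigenvalues in $[a',\infty)$ has norm at least one.

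Let $f$ be the Chebyshev polynomial of degree $L'-L\ge cN/m$ for the interval $[-A_0-1,a]$. It is bounded by one at every eigenvalue outside the band, and it is at least $e^{cN/m}$ on $[a',\infty)$. The vector $f(\mathbf S)\mathbf y$ is invisible to $\mathcal M$ for $L$ shifts.

Write this vector as $\mathbf x+\mathbf x'$, with $\mathbf x$ bandlimited and $\mathbf x'$ orthogonal to the band. Then

$$
\|\mathbf x\|\ge e^{cN/m},\qquad\|\mathbf P\mathbf x\|=\|\mathbf P\mathbf x'\|\le N .
$$

So $\mathbf V_K^T\mathbf P\mathbf V_K$ has an eigenvalue at most $N^2e^{-2cN/m}$, and (1) completes the proof. ∎

## VII. Examples

The critical density is explicit when $\nu$ is a mixture of centered arcsine laws.

**Proposition 3.** *Suppose that $\nu$ is the law of $\rho\cos\vartheta$, where $\rho\ge0$ has no atoms and $\vartheta$ is an independent uniform angle. Then $t_c=\Pr(\rho>a)$ for $a\ge0$.*

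*Proof:* Choose $u$ with $\Pr(\rho>u)=t$, and let $\mu$ be the part of $\nu$ that comes from the event $\rho>u$. The potential of an arcsine law is constant on its support and larger elsewhere. Hence $U^\mu$ attains its minimum on all of $[-u,u]$, which contains the support of $\nu-\mu$. By (3), $\mu=\mu_t$. It agrees with $\nu$ on $[a,\infty)$ exactly when $t\ge\Pr(\rho>a)$. ∎

In the table, $\mathbf S_0$ is the adjacency matrix, divided by $\sqrt{Np(1-p)}$ in the first row. The weights are then perturbed as in (A2).

| Graph | Cutoff | Critical density $t_c$ |
|---|---|---|
| Erdős–Rényi, fixed $p\in(0,1)$ | $0\le a<2$ | $1-a^2/4$ |
| Random $d$-regular, fixed $d\ge3$ | $0\le a<2\sqrt{d-1}$ | $\dfrac d2\Big(1-\dfrac{d-2}{\sqrt{d^2-a^2}}\Big)$ |
| Periodic grid | $0\le a<4$ | $\dfrac2\pi\arccos\dfrac a4$ |

The two random models satisfy (A1) and (A3) with probability tending to one, by the spectral gap and eigenvalue rigidity estimates of [20], [21]. For the grid, (A3) follows from the explicit eigenvalues, whose limiting density has only a logarithmic singularity.

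The first row holds because the semicircle law is the projection of the uniform law on a disk of radius $2$. For the third, the identity $2\cos x+2\cos y=4\cos\frac{x+y}2\cos\frac{x-y}2$ gives $\rho=4|\cos\vartheta'|$, with $\vartheta'$ uniform. For the second, apply the Abel inversion formula

$$
\Pr(\rho>a)=\int_{|x|>a}\frac{|x|}{\sqrt{x^2-a^2}}\,d\nu(x)
$$

to the Kesten–McKay density $d\sqrt{4(d-1)-x^2}\,/\,[2\pi(d^2-x^2)]$. The result decreases continuously from one to zero, so it defines the required law of $\rho$.

Let $\beta=\lim K/N$. Counting equations suggests that $mL\approx\beta N$ should suffice. As $\beta\to0$, however, $t_c\sim(3\pi\beta/2)^{2/3}$ for Erdős–Rényi graphs and $t_c\sim(8\beta/\pi)^{1/2}$ for the grid. For example, recovering the top one percent of the frequencies of an Erdős–Rényi graph requires $mL\approx12.7K$.

## VIII. Conclusions

Under (A1)–(A3), and for at most $N^{1/40}$ sampling nodes, aggregation sampling of a signal in white noise has a sharp threshold at $t_cN/m$ shifts. The spectrum fixes $t_c$, and the placement of the nodes matters only through the cut number $m$. Extensions to unperturbed weights, to bands with $K=o(N)$, and to larger sampling sets remain open.
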